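\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf \texttt{cmenet}: a short proof of the threshold function theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the threshold function theorem behind \texttt{cmenet}, the method of Mak and Wu for selecting conditional main effects. The original proof checks four candidate solutions against subgradient conditions and then appeals to strict convexity. We observe that the problem is governed by the maximum of three increasing lines, so that its solution is determined by the first line to reach a given height. One integral identity then yields the minimizer and its uniqueness together. The argument needs only $\gamma>2$, in place of the original assumption $\tau+1/\gamma<1/2$ on the penalty parameters, and uniqueness can fail at $\gamma=2$. Separately, we revisit the two theorems that motivate \texttt{cmenet}, and correct one claim on the inconsistency of the LASSO.
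\end{abstract}

\section{Introduction}

This paper concerns the \textit{threshold function} used by \texttt{cmenet} \citep{MW2019} to select \textit{main effects} (MEs) and \textit{conditional main effects} (CMEs). For two factors $A$ and $B$ with levels $\pm1$, the CME $A|B+$ equals $A$ where $B=+1$ and vanishes elsewhere; $A|B-$ does the same for $B=-1$. In a genetic study, such an effect describes a gene whose action is switched on or off by a second gene.

CMEs originate in the work of \cite{Wu2015} and \cite{SW2017} on designed experiments. For observational data, \cite{MW2019} penalize two overlapping families of CME groups, combining the exponential penalty of \cite{Bre2015} with the MC+ penalty of \cite{Zha2010}. Their Theorem~3 majorizes each coordinate-wise objective and minimizes the majorizer in closed form.\footnote{Numbering and comments refer to the November 2017 version of arXiv:1701.05547.} We regard it as their main theorem, since their algorithm, convergence corollary and screening rules all rest on it. \cite{XD2026} have since extended the method to adaptive weights and generalized linear models, again proceeding through strict convexity and majorization.

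The proof below builds on two known ideas. The first is to majorize the exponential penalty by its tangent line \citep{Bre2015}, and this step is unchanged. The second is that a scalar penalized least squares problem with penalty $P$ is controlled by the function $t+P'(t)$ \citep{AF2001,FL2001}. In particular, \cite{SB2014} express the threshold function through the inverse of $t+P'(t)$, for strictly convex objectives with penalties that are smoother than MC+. Our observation is that, for \texttt{cmenet}, this function is a \textit{maximum of three lines}. This makes its monotonicity and its inverse immediate, and an integral identity then replaces both the convexity argument and the optimality conditions.

Section~\ref{sec:bg} sets up the coordinate-wise problem. Section~\ref{sec:thr} states the theorem and compares the two proofs. Section~\ref{sec:lasso}, which is independent of the main result, treats the other two theorems of \cite{MW2019}, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

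\section{Background and motivation}
\label{sec:bg}

\subsection{CME groups and selection criterion}

Let $\bm{y}\in\mathbb{R}^n$ be the response. With $p$ factors, the model matrix $\bm{X}$ has one column $\bm{x}_l$ for each of the $p'=p+4\binom{p}{2}$ MEs and CMEs, centered and scaled so that $\|\bm{x}_l\|_2^2=n$. The \textit{sibling group} $\mathcal{S}(j)$ consists of the ME $J$ and all CMEs $J|K\pm$. The \textit{cousin group} $\mathcal{C}(j)$ consists of $J$ and all CMEs $K|J\pm$. For $\lambda,\tau>0$ and $\gamma>1$, the outer and inner penalties are
\[
\eta_{\lambda,\tau}(\theta)=\frac{\lambda^2}{\tau}\left(1-e^{-\tau\theta/\lambda}\right),
\qquad
g_{\lambda,\gamma}(b)=\int_0^{|b|}\left(1-\frac{t}{\lambda\gamma}\right)_+dt,
\]
where $a_+=\max(a,0)$. Writing $\|\bb_G\|_{\lambda,\gamma}=\sum_{l\in G}g_{\lambda,\gamma}(\beta_l)$, the \texttt{cmenet} criterion with parameters $\lambda_s,\lambda_c>0$ is
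\[
Q(\bb)=\frac{1}{2n}\|\bm{y}-\bm{X}\bb\|_2^2
+\sum_{j=1}^p\eta_{\lambda_s,\tau}\left(\|\bb_{\mathcal{S}(j)}\|_{\lambda_s,\gamma}\right)
+\sum_{j=1}^p\eta_{\lambda_c,\tau}\left(\|\bb_{\mathcal{C}(j)}\|_{\lambda_c,\gamma}\right).
\]

\subsection{Coordinate-wise objective and surrogate}

Every effect lies in exactly one sibling group and one cousin group, so MEs and CMEs can be handled together. Fix an effect $l$ and a current solution $\tilde{\bb}\in\mathbb{R}^{p'}$. Call the two groups of this effect $G_1$ and $G_2$, numbered so that their parameters satisfy $\lambda_1\ge\lambda_2$. Put
\[
\bm{r}=\bm{y}-\bm{X}\tilde{\bb}+\bm{x}_l\tilde{\beta}_l,
\qquad z=\bm{x}_l^T\bm{r}/n,
\]
and, for $i=1,2$,
\[
\theta_i=\|\tilde{\bb}_{G_i}\|_{\lambda_i,\gamma},\qquad
\Delta_i=\lambda_ie^{-\tau\theta_i/\lambda_i}\in(0,\lambda_i],\qquad
\delta_i(b)=g_{\lambda_i,\gamma}(b)-g_{\lambda_i,\gamma}(\tilde{\beta}_l).
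\]
When $\beta_l=b$ varies and the other coefficients stay at $\tilde{\bb}$, the criterion equals a constant plus
\[
Q_l(b)=\frac{1}{2n}\|\bm{r}-\bm{x}_lb\|_2^2+\sum_{i=1}^2\eta_{\lambda_i,\tau}\big(\theta_i+\delta_i(b)\big).
\]
Each step of \texttt{cmenet} minimizes the surrogate
\[
\bar{Q}_l(b)=\frac{1}{2n}\|\bm{r}-\bm{x}_lb\|_2^2+\sum_{i=1}^2\big\{\eta_{\lambda_i,\tau}(\theta_i)+\Delta_i\delta_i(b)\big\}.
\]

\section{\texttt{cmenet}: Threshold function}
\label{sec:thr}

\subsection{Theorem statement}

The minimizer of the surrogate is built from the three numbers
\[
u_0=|z|,\qquad
u_1=\frac{|z|-\Delta_1}{1-\frac{\Delta_1}{\lambda_1\gamma}},\qquad
u_2=\frac{|z|-\Delta_1-\Delta_2}{1-\frac{\Delta_1}{\lambda_1\gamma}-\frac{\Delta_2}{\lambda_2\gamma}}.
\]

\begin{theorem}[Threshold function]
\label{thm:main}
Let $\lambda_s,\lambda_c,\tau>0$ and $\gamma>2$. For every effect $l$ and every $\tilde{\bb}\in\mathbb{R}^{p'}$:
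\begin{enumerate}
\item[a)] $\bar{Q}_l$ majorizes $Q_l$, that is, $\bar{Q}_l(b)\ge Q_l(b)$ for all $b$, with equality at $b=\tilde{\beta}_l$.
\item[b)] The unique minimizer of $\bar{Q}_l$ is
\begin{equation}
S(z)=\sgn(z)\,\big(\min\{u_0,u_1,u_2\}\big)_+.
\label{eq:min}
\end{equation}
Equivalently, with $c=\lambda_2\gamma+\Delta_1(1-\lambda_2/\lambda_1)$,
\begin{equation}
S(z)=\begin{cases}
z, & |z|\in[\lambda_1\gamma,\infty),\\
\sgn(z)\,u_1, & |z|\in[c,\lambda_1\gamma),\\
\sgn(z)\,u_2, & |z|\in[\Delta_1+\Delta_2,c),\\
0, & |z|<\Delta_1+\Delta_2.
\end{cases}
\label{eq:table}
\end{equation}
\end{enumerate}
\end{theorem}

\noindent This contains Theorem~3 of \cite{MW2019}, which asserts part a) and the minimizer \eqref{eq:table} under the stronger condition $\tau+1/\gamma<1/2$. (Their ranges are printed for $z$. They must be read for $|z|$, as the factors $\sgn(z)$ in their formula and the reduction to $z>0$ in their proof indicate.)

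In words, \eqref{eq:min} computes the update with zero, one and two penalties in force, and keeps the one that shrinks most. For example, with $(\lambda_1,\lambda_2,\gamma)=(1,0.5,3)$ and $\tilde{\bb}=\bm{0}$,
\[
S(z)=\sgn(z)\,\big(\min\{|z|,\ 1.5(|z|-1),\ 3(|z|-1.5)\}\big)_+.
\]
The reason is as follows. Moving $b$ away from zero in the direction of $z$ earns a reward at the constant rate $|z|$, and incurs a cost at a rate given by the largest of three increasing lines. It is best to stop as soon as one line reaches the height $|z|$, and the three lines do so at $u_0$, $u_1$ and $u_2$. Appendix~\ref{app:main} gives the complete proof.

\subsection{Comparison and extensions}

The original proof of part b) starts from the subgradient (KKT) condition for $\bar{Q}_l$. For each of the four ranges in \eqref{eq:table}, it proposes a solution, locates it relative to the knots of the two penalties, and substitutes it into that condition. Global optimality and uniqueness then come from strict convexity. The proof in Appendix~\ref{app:main} uses no subgradients, no convexity of $\bar{Q}_l$ and no prior knowledge of the answer. It treats all four ranges in one argument, and they appear only at the end, as the images of four intervals under an increasing function.

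The proof also shows what the assumption is for: the three lines must increase. The coupling parameter $\tau$ is therefore unrestricted. On the other hand, $\gamma>2$ cannot be relaxed to $\gamma\ge2$. If $\gamma=2$, $\tilde{\bb}=\bm{0}$ and $z=\lambda_1+\lambda_2$, the integrand in \eqref{eq:key} below is zero on $[0,2\lambda_2]$ and positive afterwards, so every point of that interval is a minimizer.

Lastly, nothing depends on there being two penalties. Suppose that $\lambda_1\ge\cdots\ge\lambda_m>0$, $\Delta_i\ge0$ and $\sum_{i\le m}\Delta_i/(\lambda_i\gamma)<1$. The proof of \eqref{eq:min}, read with $m+1$ lines, shows that $(b-z)^2/2+\sum_{i\le m}\Delta_ig_{\lambda_i,\gamma}(b)$ has the unique minimizer
\begin{equation}
\sgn(z)\left(\min_{0\le k\le m}\frac{|z|-\sum_{i\le k}\Delta_i}{1-\sum_{i\le k}\Delta_i/(\lambda_i\gamma)}\right)_+.
\label{eq:many}
\end{equation}
For $m=1$, this is the firm threshold of \cite{GB1997}.

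\section{Collinearity and LASSO selection}
\label{sec:lasso}

Theorems~1 and~2 of \cite{MW2019} motivate \texttt{cmenet} and play no role above. We include them because one part of their Theorem~2 needs correction. Both concern a latent model with independent rows, in which the factors are the signs of standard normal variables with common correlation $\rho$. Set $\psi=(2/\pi)\sin^{-1}\rho$ and $s=\sqrt{2-\psi^2}$. The classical bivariate orthant formula \citep{SO1994} says that $\mathbb{E}(AB)=\psi$ for distinct factors $A$ and $B$.

For a level $e=\pm1$, we have $A|Be=(A+eAB)/2$ \citep{SW2017}. Flipping all signs preserves the distribution, so every ME is uncorrelated with every product $AB$. Moreover, $\Var(AB)=1-\psi^2$ and $\Cov(AB,AC)=\psi(1-\psi)$. Hence, for distinct factors $A,B,C$, any factor $D$ and levels $e,f$,
\begin{equation}
\begin{aligned}
4\Var(A|Be)&=s^2, & 4\Cov(A|Be,\,A|Cf)&=1+ef\psi(1-\psi),\\
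2\Cov(A|Be,\,D)&=\mathbb{E}(AD),\qquad & 4\Cov(B|Ae,\,C|Af)&=\psi+ef\psi(1-\psi).
\end{aligned}
\label{eq:cov}
\end{equation}
With $e=f=1$, the correlations for MEs, parent-child pairs, siblings and cousins are $\psi$, $1/s$, $(1+\psi-\psi^2)/s^2$ and $(2\psi-\psi^2)/s^2$. This is their Theorem~1.

Now let $\bm{y}=\bm{X}\bb+\beps$, with i.i.d.\ centered normal errors independent of $\bm{X}$, and keep $p$ and $\bb$ fixed as $n\to\infty$. The LASSO minimizes $\|\bm{y}-\bm{X}\bm{b}\|_2^2/(2n)+\lambda\|\bm{b}\|_1$ over $\bm{b}$, where $\lambda>0$. It is \textit{selection consistent} if it recovers the sign vector of $\bb$ with probability tending to one. We exclude $\rho=1$, where all normalized columns coincide.

\begin{proposition}[LASSO selection]
\label{prop:lasso}
Assume the model above with $0\le\rho<1$, and let different letters denote different factors.
\begin{enumerate}
\item[a)] If the active effects are $q\ge3$ siblings $A|B+,A|C-,\dots,A|R-$ with positive coefficients, then no choice of $\lambda$ makes the LASSO selection consistent.
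\item[b)] If the active effects are two MEs, with coefficients of any signs, then the LASSO with $\lambda=n^{-1/4}$ is selection consistent.
\item[c)] If $\rho\ge0.29$ and the active effects are $q\ge6$ cousins $B|A+,C|A-,\dots,R|A-$ with positive coefficients, then no choice of $\lambda$ makes the LASSO selection consistent.
\end{enumerate}
\end{proposition}

\noindent Parts a) and c) confirm the corresponding parts of their Theorem~2, for the models used in its proof. Part b) contradicts their claim of inconsistency for two MEs when $\rho\ge0.27$. The discrepancy comes from a sign: their proof takes the correlation between $A|B-$ and $-B$ to be $\psi/s$, whereas \eqref{eq:cov} gives $-\psi/s$.

\section{Conclusion and future work}
\label{sec:conc}

For $\gamma>2$, the \texttt{cmenet} threshold function is obtained by inverting a maximum of three increasing lines, and one identity proves that it is the unique minimizer of the surrogate. \cite{MW2019} suggest studying effects conditioned on several factors. Such an effect would naturally belong to more than two groups, and \eqref{eq:many} supplies the coordinate update when $\gamma$ exceeds their number. The selection performance of that extension remains to be studied.

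\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

For a), the concave function $\eta_{\lambda_i,\tau}$ lies below its tangent at $\theta_i$, which has slope $\Delta_i$. Equality holds at $b=\tilde{\beta}_l$ because $\delta_i(\tilde{\beta}_l)=0$.

For b), consider the three lines $L_k(t)=t+\sum_{i\le k}\Delta_i\{1-t/(\lambda_i\gamma)\}$, $k=0,1,2$. Since $\lambda_1\ge\lambda_2$, the second summand is positive only when the first is, so
\[
h(t)\equiv t+\sum_{i=1}^2\Delta_i\left(1-\frac{t}{\lambda_i\gamma}\right)_+=\max_kL_k(t),\qquad t\in\mathbb{R}.
\]
Since $\Delta_i\le\lambda_i$, each $L_k$ has slope at least $1-2/\gamma>0$, and it takes the value $|z|$ at $u_k$. Thus $h$ is strictly increasing and takes the value $|z|$ at $u=\min_ku_k$. Expanding the square in $\bar{Q}_l$ gives
\begin{equation}
\bar{Q}_l(b)-\bar{Q}_l(0)=\frac{b^2}{2}-zb+\sum_{i=1}^2\Delta_ig_{\lambda_i,\gamma}(b)
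=\int_0^{|b|}\{h(t)-|z|\}\,dt+\big(|zb|-zb\big).
\label{eq:key}
\end{equation}
The integrand has the sign of $t-u$, so the integral is smallest exactly when $|b|=u_+$. The last term is smallest exactly when $zb\ge0$. The point $b=\sgn(z)u_+$ meets both conditions, and no other point does (for $z=0$, note that $u\le u_0=0$). This proves \eqref{eq:min}, including uniqueness.

Finally, $h$ sends the knots $0,\lambda_2\gamma,\lambda_1\gamma$ to $\Delta_1+\Delta_2,c,\lambda_1\gamma$. As $h(u)=|z|$, the four ranges in \eqref{eq:table} say that $u$ lies in $[\lambda_1\gamma,\infty)$, $[\lambda_2\gamma,\lambda_1\gamma)$, $[0,\lambda_2\gamma)$ or $(-\infty,0)$. On the first three of these, $h$ equals $L_0$, $L_1$ and $L_2$. Hence $u_+$ equals $u_0$, $u_1$, $u_2$ or $0$, respectively. \qed

\section{Proof of Proposition \ref{prop:lasso}}

We use the irrepresentability argument of \cite{ZY2006} and \cite{Wai2009}, and recall it because the full correlation matrix $\bm{C}$ of the effects is singular here. Let $\cA$ be the active set and $\bz$ its sign vector. Put $T_j=\bm{C}_{j\cA}\bm{C}_{\cA\cA}^{-1}\bz$. The inverse exists, since every combination of levels has positive probability and, in each model, the active effects and the constant are linearly independent functions of the levels. The sample version $T_{j,n}$ converges to $T_j$ by the law of large numbers.

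Let $\bm{H}$ be the projection onto the active columns. By the KKT conditions, a LASSO solution with the correct signs exists exactly when
\[
\bb_{\cA}+(\bm{X}_{\cA}^T\bm{X}_{\cA}/n)^{-1}(\bm{X}_{\cA}^T\beps/n-\lambda\bz)
\]
has signs $\bz$ and
\[
\left|\lambda T_{j,n}+\bm{x}_j^T(\bm{I}-\bm{H})\beps/n\right|\le\lambda\quad\text{for all }j\notin\cA.
\]
If some $T_{j,n}>1$, this forces $\bm{x}_j^T(\bm{I}-\bm{H})\beps<0$, which has conditional probability at most $1/2$. So one inactive effect with $T_j>1$ rules out consistency. Suppose instead that $|T_j|<1$ for all inactive $j$, and take $\lambda=n^{-1/4}$. The noise terms are $O_P(n^{-1/2})$, so with probability tending to one the signs are correct and all the inequalities are strict. The solution is then unique, because all LASSO solutions have the same residual and the active columns are independent. It remains to evaluate $T_j$ from \eqref{eq:cov}, noting that $0\le\psi<1<s\le\sqrt2$. In a) and c), write $\bm{G}=s^2\bm{C}_{\cA\cA}$.

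For a), $\bm{G}=\bm{1}\bm{1}^T+(1-\psi)(\psi\,\bm{e}\bm{e}^T+\bm{I})$ with $\bm{e}=(1,-1,\dots,-1)^T$. Apply the Cauchy--Schwarz inequality with $\bm{w}=(\frac12,\frac14,\frac14,0,\dots,0)^T$. For the inactive ME $A$,
\[
T_A=s\,\bm{1}^T\bm{G}^{-1}\bm{1}\ge\frac{s\,(\bm{1}^T\bm{w})^2}{\bm{w}^T\bm{G}\bm{w}}=\frac{s}{1+\frac38(1-\psi)}>1,
\]
since $s$ is concave in $\psi$ and therefore $s\ge1+(\sqrt2-1)(1-\psi)$.

For b), an active ME $J$ has $T_J=\pm1$, and an inactive one has $T_J=\psi(\zeta_1+\zeta_2)/(1+\psi)\in(-1,1)$. Every CME $J|K\pm$ has $T_{J|K\pm}=T_J/s$. Hence $|T_j|<1$ for all inactive effects.

For c), $\bm{G}$ has $s^2$ on the diagonal, $\psi^2$ in the rest of the first row and column, and $2\psi-\psi^2$ elsewhere. Let $M=(q-1)\psi(2+\psi)$ and $\bm{w}=(1+(q-1)\psi,\,1+\psi,\dots,1+\psi)^T$. Multiplying out gives $\bm{G}\bm{w}=(s^2+M)\bm{1}$. For the inactive ME $B$,
\[
T_B=s\,(1,\psi,\dots,\psi)\,\bm{G}^{-1}\bm{1}=\frac{s(1+M)}{s^2+M}=1+\frac{(s-1)(M-s)}{s^2+M}>1,
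\]
since $M\ge10\psi\ge20\rho/\pi>1.8>s$. \qed

\end{document}
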